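# Individual Heterogeneity with a Vanishing First Stage: Minimax Rates and Identification-Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the coefficients of a linear instrumental variables model become functions of observed characteristics, so does the first stage. Standard inference on average effects requires it to have full rank everywhere, which a single sign change can rule out. We study what can be learned without this requirement. We assume bounded data, $d$ covariates with a density bounded above and below, and structural coefficients of known Hölder smoothness $p>d/2$. The first stage must obey a Markov-type inequality, which allows sign changes, loss of rank, and arbitrary weakness. For each such first stage we find the minimax rate for the average coefficients, and we attain it without knowing the first stage. For a generic smooth first stage that loses rank at an interior point, the rate is $n^{-(p+1)/(2p+3)}$ under exact identification, $\sqrt{\log n/n}$ with one spare instrument, and $n^{-1/2}$ with two or more. For linear targets we also give a confidence interval that is valid in finite samples for every first stage, and whose length attains the same rate under the conditions above.

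*Keywords:* Heterogeneity, Instrumental Variables, Irregular Identification, Minimax Rates, Weak Instruments

## 1 Introduction

This paper asks what can be learned about average structural effects when identification fails for some types of individuals. Farrell, Liang, and Misra (2021, henceforth FLM) enrich a parametric model by turning its parameters into functions $\theta_0(x)$ of observed characteristics, and give inference on $\mu_0=\mathbb E[H(\theta_0(X))]$. They need the model to be regular at every $x$. Their conditional Hessian $\Lambda(x)$ must have a bounded inverse, and in their instrumental variables (IV) example the first stage coefficient may not vanish anywhere.

These conditions resemble their parametric counterparts, but they are much stronger. A number equals zero only by coincidence. A continuous function on a connected set has a zero as soon as it takes both signs, and no small perturbation removes it. In FLM's application, all twelve estimated coefficient functions reported in their Table 1 take both signs. The heterogeneity that the framework is built to find can therefore invalidate its inference.

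We resolve this issue for the enriched linear IV model with $k$ regressors and $m$ instruments. We assume bounded data and structural coefficients of Hölder smoothness $p>d/2$. For rates, we also need a covariate density bounded above and below, and a bound on the oscillation of the first stage relative to its local strength. There are three contributions.

First, we give the minimax rate for the average coefficients as an explicit functional of the first stage. The lower bound holds when the first stage is known, and the matching estimator does not know it. The estimator fits the model where the instruments are locally strong and extrapolates to where they are not. It needs no $n^{-1/4}$ rate for the first stage.

Second, we evaluate this rate for generic smooth first stages. With at least two covariates, root-$n$ estimation is possible for all of them if and only if $m\ge k+2$. In this sense enrichment costs two overidentifying restrictions: a single endogenous variable calls for three excluded instruments.

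Third, for linear targets we give a confidence interval whose coverage requires nothing of the first stage. Under the conditions above, its length attains the same rate.

Section 2 sets up the problem. Section 3 gives the estimator and the rates, and Section 4 treats inference. Related work is discussed alongside each result. Section 5 contains examples and Section 6 concludes. All proofs are in the appendix.

## 2 A Framework for Enriched Models that Lose Identification

We observe $n$ independent copies of $(Y,T,Z,X)$, with outcome $Y\in\mathbb R$, regressors $T\in\mathbb R^k$, instruments $Z\in\mathbb R^m$, $m\ge k$, and characteristics $X\in[0,1]^d$. The parameter functions and the target are given by

$$\mathbb E\big[Z\,(Y-T'\theta_0(X))\mid X\big]=0,\qquad \mu_0=\mathbb E[H(\theta_0(X))],\tag{2.1}$$

where $H:\mathbb R^k\to\mathbb R^{d_\mu}$ is known and infinitely differentiable. The leading case is $H(\theta)=\theta$. The *first stage* and its *strength* are

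$$\Pi(x)=\mathbb E[ZT'\mid X=x],\qquad \sigma(x)=\min_{|v|=1}|\Pi(x)v|.$$

Here $|\cdot|$ is the Euclidean norm of a vector or the volume of a set, $\|\cdot\|$ is the operator norm, and $A^+$ is the Moore–Penrose inverse.

This is the functional coefficient IV model of Cai et al. (2006), and it contains the model of FLM's Section 6.7. With a binary instrument and treatment, the average slope is the average Wald ratio of Wang and Tchetgen Tchetgen (2018). The usual theory keeps $\sigma$ away from zero.

**Assumption 1.** (i) $|Y|,|T|,|Z|\le\Gamma$. (ii) Equation (2.1) holds with $\theta_0\in\mathcal H$, the unit Hölder ball of order $p>d/2$. That is, derivatives of order at most $\lceil p\rceil-1$ are bounded by one, and those of the highest order are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant one.

The condition $p>d/2$ is what makes an $n^{-1/4}$ rate for $\theta_0$ possible under strong instruments. The structural coefficients are assumed smooth also where the first stage vanishes.

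For an axis-parallel cube $Q\subset[0,1]^d$, let $h_Q$ be its side and let $\sigma_Q=\sup_{x\in Q}\sigma(x)$.

**Assumption 2.** (i) $X$ has a density $f$ with $1/\bar f\le f\le\bar f$. (ii) For every cube $Q$ and all $x,\tilde x$ in its closure,
$$\|\Pi(x)-\Pi(\tilde x)\|\le\kappa\,\sigma_Q\,|x-\tilde x|_\infty/h_Q .$$

Part (ii) has the form of Markov's inequality for polynomials. It places no lower bound on $\sigma$ and is unchanged when $\Pi$ is multiplied by a constant. It holds in each of these cases:

- $\Pi$ is Lipschitz and has full rank everywhere.
- $\Pi$ is a generic smooth function (Theorem 3).
- $k=1$ and $\Pi$ is a polynomial of degree at most $r$, with $\kappa=2dr^2$ whatever the coefficients.

For a finite partition $\mathcal P$ of $[0,1]^d$ into dyadic cubes, define

$$\mathcal B(\mathcal P)=\sum_{Q\in\mathcal P}|Q|\,h_Q^p,\qquad \mathcal V(\mathcal P)=\sum_{Q\in\mathcal P}\frac{|Q|}{\sigma_Q^2}.$$

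We will show that the minimax rate is

$$\omega_n(\Pi)=\min\Big\{1,\ \inf_{\mathcal P}\Big[\mathcal B(\mathcal P)+\sqrt{\mathcal V(\mathcal P)/n}\,\Big]\Big\}.\tag{2.2}$$

The first term is the bias from treating $\theta_0$ as a polynomial on each cube. The second is the standard error when each cube is as informative as its *strongest* point.

Unless stated otherwise, positive constants $c,C$ depend only on the dimensions, $H$, the constants in the assumptions, and the integer $J$ below. They do not otherwise depend on $\Pi$ or $n$.

## 3 Estimation by Extrapolation

### 3.1 The Estimator

Let $\eta=\min\{1/2,\,1-d/(2p)\}$ and $K=\lceil2/\eta\rceil$, and fix an integer $J\ge1$ with $2^J\ge16\bar f^2\kappa$. Divide the sample into $K(K+1)+2$ folds of equal size $n_0\ge1$, discarding any remainder. There is a pilot fold, an averaging fold, and $K$ groups of $K+1$ folds.

The *patches* of a dyadic cube $Q$ are its dyadic subcubes of side $2^{-J}h_Q$. Let $\psi$ be an orthonormal basis, on the unit cube, of the polynomials of degree less than $p$, with first element one. For a patch $R$, let $\psi_R$ be $\psi$ composed with the affine map of $R$ onto the unit cube, and let $\Psi_R=\psi_R'\otimes I_k$. Define

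$$M_R=\frac{\mathbb E[1\{X\in R\}\,\psi_R\psi_R'\otimes ZT']}{|R|},\qquad g_R=\frac{\mathbb E[1\{X\in R\}\,\psi_R\otimes ZY]}{|R|}.$$

Write $\hat M_R^0,\hat g_R^0$ for their sample analogues in the pilot fold, and $\hat\Pi_R$ for the upper left $m\times k$ block of $\hat M_R^0$. Let $R(Q)$ be the patch of $Q$ that maximizes the smallest singular value of $\hat\Pi_R$, and let $\hat\sigma_Q$ be that maximum.

**Step 1: choose the partition.** For each power of two $w\in[n^{-1/2},1/4]$, start from the unit cube and split a cube into its $2^d$ children whenever

$$h_Q^p>w\qquad\text{and}\qquad n\,w\,h_Q^p\,\hat\sigma_Q^2>1 .\tag{3.1}$$

Call the result $\mathcal P(w)$, and *accept* $w$ if $\mathcal B(\mathcal P(w))\le2w$. Let $\hat\omega$ be the smallest accepted value, and use $\mathcal P(\hat\omega)$ from now on. If no value is accepted, set $\hat\omega=1$ and report zero.

**Step 2: fit on the strongest patch and extrapolate.** For each $Q$ in the partition, with $R=R(Q)$, put
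$$D=I\otimes\hat\Pi_R^+,\qquad G^0=(D\hat M_R^0)^+D .$$
Take one group of folds. Let $\hat M_R^1,\dots,\hat M_R^K$ be the sample analogues of $M_R$ in its first $K$ folds, and let $\hat g_R$ be that of $g_R$ in its last fold. Define

$$G^j=G^0+(I-G^0\hat M_R^j)\,G^{j-1},\qquad \hat\theta(x)=\Psi_R(x)\,G^K\hat g_R\quad\text{for all }x\in Q.\tag{3.2}$$

The $K$ groups give copies $\hat\theta^1,\dots,\hat\theta^K$. Also set $\hat\theta^0=\Psi_RG^0\hat g_R^0$ on $Q$.

**Step 3: average.** Let $\tilde\mu$ be the mean, over the averaging fold, of

$$\hat H(x)=\sum_{j=0}^K\frac1{j!}H^{(j)}(\hat\theta^0(x))\big[\hat\theta^1(x)-\hat\theta^0(x),\dots,\hat\theta^j(x)-\hat\theta^0(x)\big].$$

The estimator $\hat\mu$ is the projection of $\tilde\mu$ onto the centered ball of radius $\max_{|\theta|\le1}|H(\theta)|$. For linear $H$ we have $\hat H=H(\hat\theta^1)$, and only one group is used.

The matrix $D$ prevents approximation error in strongly identified directions from being magnified in weakly identified ones. The recursion (3.2) removes the small-sample bias of the many local IV fits, which would not average out. Series inversion with independent samples is borrowed from higher-order influence functions (Robins et al., 2008), and Step 3 follows Nemirovski (2000). The rule (3.1) is a data-driven relative of the dyadic stopping rules in Fefferman (1983).

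### 3.2 The Minimax Rate

**Theorem 1.** *Let Assumptions 1 and 2 hold. For each $a\in(0,1)$ there is a constant $C_a$ such that, for all $n$,*
$$\mathbb P\big[\,|\hat\mu-\mu_0|\le C_a\,\omega_n(\Pi)\,\big]\ge1-a .$$

For a matching lower bound, the instruments must vary and the target must depend on the weakly identified direction.

**Assumption 3.** For some $\nu>0$ and every $x$: (i) the eigenvalues of $\Omega(x)=\mathbb E[ZZ'\mid X=x]$ are at least $\nu$; (ii) some unit vector $v$ has $|\Pi(x)v|\le\sigma(x)/\nu$ and $|H_\theta(0)v|\ge\nu$, where $H_\theta$ is the Jacobian.

Part (ii) is automatic for $H(\theta)=\theta$. Section 5.1 verifies it for the average slopes.

**Theorem 2.** *Fix any law of $(T,Z,X)$ that obeys Assumptions 1(i), 2, and 3. For each $n$ there are two conditional laws of $Y$ obeying Assumption 1, the first with $\theta_0=0$, such that:*

*(i) every estimator has error at least $c\,\omega_n(\Pi)$ with probability at least $3/8$ under one of them;*

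*(ii) every confidence set with coverage at least $3/4$ under both has diameter at least $c\,\omega_n(\Pi)$ with probability at least $1/4$ under the first.*

Knowing the first stage, or even the whole law of $(T,Z,X)$, is therefore worth at most a constant factor.

The closest results concern limited overlap. Khan and Tamer (2010), Ma and Wang (2020), and Dorn (2025) study the effect of small propensity scores. Armstrong and Kolesár (2021) and Mou et al. (2023) use smoothness to obtain optimal procedures without strict overlap. There one can condition on the treatments, which makes the operator known and brings the problem within reach of Donoho (1994). Here, conditioning on $T$ destroys (2.1), so the operator must be learned where it is hardest to learn.

In nonparametric IV, Severini and Tripathi (2012) characterize when the efficiency bound of a linear functional is finite. Breunig and Johannes (2016) obtain minimax rates when the operator is described by its decay along a fixed basis, whereas the degeneracy here is localized in $x$. To our knowledge, neither the rate (2.2) nor an estimator attaining it was available.

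**Remark 1.** Theorem 1 is false without some restriction like Assumption 2(ii). Let $X$ be uniform, $Z$ an independent random sign, and $\theta_0$ a constant in $\{0,1\}$. Given $(X,Z)$, let $(ZT,ZY)=(t,y)\in\{\pm1\}^2$ with probability $\{1+s(X)(t+\theta_0y)/2\}/4$, where $s(x)=\pm1$. Then $\sigma\equiv1/2$ and $\omega_n\asymp n^{-1/2}$. Now draw $s$ independently and symmetrically on the cells of a very fine grid. Unless two observations share a cell, the law of the data does not depend on $\theta_0$. ♣

### 3.3 Generic First Stages

Call $\Pi$ *transversal* if it is continuously differentiable near $[0,1]^d$ and the following holds at each $x\in[0,1]^d$ with $\sigma(x)=0$. Every linear map from $\ker\Pi(x)$ to $\mathbb R^m/\operatorname{range}\Pi(x)$ is induced by some directional derivative of $\Pi$ at $x$. For a scalar first stage, this says that the gradient is nonzero at each zero.

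This is transversality to each manifold of matrices of fixed rank. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for any infinitely differentiable $\Pi$, the function $\Pi+A$ is transversal for almost every constant matrix $A$. This is what we mean by generic.

**Theorem 3.** *Let $\Pi$ be transversal. Then Assumption 2(ii) holds for some $\kappa$. If $m\ge k+2$, or if $\sigma$ has no zero, then $\omega_n(\Pi)\asymp n^{-1/2}$. If $\sigma$ vanishes at an interior point, then every sufficiently $C^1$-close first stage also loses rank, and*

$$\omega_n(\Pi)\asymp\begin{cases}n^{-\frac{p+1}{2p+3}}&\text{if }m=k,\\[2pt] \sqrt{\log n/n}&\text{if }m=k+1,\\[2pt] n^{-1/2}&\text{if }m\ge k+2.\end{cases}$$

*The implied constants here depend on $\Pi$.*

The reason is that rank is lost on a set of codimension $q=m-k+1$, near which $\sigma$ behaves like a distance. The inverse square of such a distance is integrable only when $q\ge3$.

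Transversal first stages with interior zeros exist whenever $q\le d$. An example is the block diagonal matrix with blocks $I_{k-1}$ and $(x_1-\frac12,\dots,x_q-\frac12)'$. Hence, for $d\ge2$, the rate is $n^{-1/2}$ for every transversal first stage exactly when $m\ge k+2$.

**Remark 2.** For $H(\theta)=\theta$, the correction term of an orthogonal score applies a left inverse of $\Pi(X)$ to $Z(Y-T'\theta_0(X))$. If this vector has conditional variance bounded below, the correction has variance at least $c\int\sigma^{-2}$. That is infinite in the first two cases of the display. ♣

**Remark 3.** The same integral explains why two stage least squares needs two overidentifying restrictions to have a finite variance under normal errors (Kinal, 1980). That phenomenon comes from sampling noise and leaves the rate unchanged. Here the population itself contains the singular types. A related irregularity arises in just-identified panel models (Graham and Powell, 2012), where the nearly singular matrices are observed. ♣

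## 4 Identification-Robust Inference

A researcher cannot be sure that Assumption 2 holds, so coverage should not depend on it. Let $H(\theta)=L\theta$ for a row vector $L$. Write $\mathbb E_n$ for the mean over the fold that produces $\hat g_R$ in the first group. Then $\tilde\mu=\mathbb E_n[\alpha(X)'ZY]$, where on $R=R(Q)$

$$\alpha(x)'=|R|^{-1}\,\hat\ell_Q\,G^K(\psi_R(x)\otimes I_m).$$

Here $\hat\ell_Q$ is the mean of $1\{X\in Q\}L\Psi_R(X)$ over the averaging fold. We set $\alpha=0$ off the chosen patches, and everywhere if no $w$ was accepted. Define

$$\mathcal E(b)=\mathbb E_n\big[(\alpha(X)'ZT'-L)\,b(X)\big],\qquad \hat I=\sup_{b\in\mathcal H}|\mathcal E(b)| .$$

The quantity $\hat I$ is observable: it maximizes a linear function over a known convex set. Let $\mathrm{CI}_J(a)$ be the intersection of $[-|L|,|L|]$ with

$$\tilde\mu\ \pm\ \Big\{\hat I+\sqrt{\tfrac{2\log(4/a)}{n_0}}\,\Big(2\Gamma^2\sqrt{\mathbb E_n|\alpha(X)|^2}+|L|\Big)\Big\}.$$

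**Theorem 4.** *(i) Under Assumption 1 alone, for every $J$ and $n$, $\mathbb P[\mu_0\in\mathrm{CI}_J(a)]\ge1-a$. If $\theta_0$ is not identified, this holds for each solution of (2.1) in $\mathcal H$.*

*(ii) If Assumption 2 also holds and $2^J\ge16\bar f^2\kappa$, then for each $a'\in(0,1)$ the length is at most $C_{a,a'}\,\omega_n(\Pi)$ with probability at least $1-a'$.*

*(iii) The interval $\bigcap_{J\ge1}\mathrm{CI}_J(2^{-J}a)$ has both properties and requires no knowledge of $\kappa$ or $\bar f$.*

By Theorem 2, under Assumption 3 the length cannot be improved in order, even by an interval designed for the true first stage.

Bounding bias by a worst-case imbalance is familiar under exogeneity (Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021). What is new here is a set of feasible weights whose variance and imbalance are of optimal order under endogeneity.

Smucler, Robins, and Rotnitzky (2025) show that Wald intervals fail for such functionals when instruments may be arbitrarily weak, and leave uniformly valid inference open in general. Graham and Rotnitzky (2026) study the corresponding local asymptotics. Theorem 4 gives uniform validity, with rate-optimal length, for model (2.1) under a known smoothness bound.

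## 5 Examples

### 5.1 Instrumental Variables with an Intercept

Let $T=(1,\tilde T')'$ and $Z=(1,\tilde Z')'$, with $\mathbb E[\tilde T\mid X,\tilde Z]=\zeta_1(X)+\zeta(X)'\tilde Z$. FLM treat scalar $\tilde T$ and $\tilde Z$. We have

$$\Pi=\Omega\begin{pmatrix}1&0\\0&\zeta\end{pmatrix}\begin{pmatrix}1&\zeta_1'\\0&I\end{pmatrix}.$$

Suppose $\Omega$ and $\zeta_1$ are continuously differentiable and Assumption 3(i) holds. By the product rule, $\Pi$ is transversal exactly when $\zeta$ is.

Let $H$ select the slopes. The first row of $\Pi$ is $(1,\mathbb E[\tilde T\mid x]')$. If $\sigma(x)\le1/2$, a least singular vector therefore has slope component of norm at least $1/(2+2\Gamma)$. Otherwise the second coordinate vector serves in Assumption 3(ii). The laws constructed for Theorem 2 also satisfy FLM's stronger restriction $\mathbb E[Y-T'\theta_0(X)\mid X,Z]=0$.

Thus, with one treatment and a transversal $\zeta$ that has an interior zero, the average effect has the three rates of Theorem 3 with one, two, and three excluded instruments.

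### 5.2 Weak Instruments

If $\Pi=\tau\Pi_0$, then $\kappa$ does not depend on $\tau$ and $\omega_n(\Pi)=\omega_{n\tau^2}(\Pi_0)$. For a just-identified transversal $\Pi_0$ with an interior zero, the rate is $\min\{1,(n\tau^2)^{-(p+1)/(2p+3)}\}$, uniformly in $\tau\in(0,1]$.

### 5.3 Crossing Zero and Touching Zero

Let $k=m=1$ and $d=2$, and compare $\Pi(x)=x_1-\frac12$ with $\Pi(x)=|x-x_0|^2$ for interior $x_0$. Both have $\mathbb P[\sigma(X)\le s]\asymp s$. The first has rate $n^{-(p+1)/(2p+3)}$. The second has the slower rate $n^{-(p+2)/(2p+6)}$, as shown in Appendix A.4. The tail of the instrument strength therefore does not determine the rate.

## 6 Conclusion

Allowing heterogeneity turns loss of identification from a coincidence into a stable feature of a model. In the linear IV model its cost is given by (2.2), and generically two spare instruments remove it.

Three limits should be noted. Genericity is not a useful guide when economic theory fixes the sign of the first stage, although Theorems 1, 2, and 4 do not rely on it. Our procedures use many folds and conservative constants, and we claim only optimal rates. Finally, we have not treated moment conditions that are nonlinear in $\theta$, or smoothness $p\le d/2$.

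## A Proofs for Estimation

### A.1 Properties of the Rate

For $\lambda>0$, let $\mathcal P_\lambda$ consist of the maximal dyadic cubes with $h_Q^p\sigma_Q^2\le\lambda$. This is a finite partition, and $\beta(\lambda)=\mathcal B(\mathcal P_\lambda)\le1$ is nondecreasing.

**Lemma 1.** *Under Assumption 2(ii):*

*(a) $\sigma_{Q'}\le(h_{Q'}/h_Q)^\kappa\sigma_Q$ for cubes $Q\subset Q'$.*

*(b) If $\lambda\le\sup\sigma^2$, then $c\lambda\le h_Q^p\sigma_Q^2\le\lambda$ for all $Q\in\mathcal P_\lambda$.*

*(c) $\beta(2\lambda)\le C\beta(\lambda)$, and $\beta(\lambda)\le\mathcal B(\mathcal P)+\lambda\mathcal V(\mathcal P)$ for every $\mathcal P$.*

*(d) $\omega_n\asymp\inf_{\lambda>0}\{\beta(\lambda)+1/(n\lambda)\}$.*

*Proof.* (a) Each point of $Q'$ is within sup-distance $h_{Q'}-h_Q$ of $Q$. Singular values are 1-Lipschitz, so $\sigma_{Q'}\{1-\kappa(1-h_Q/h_{Q'})\}\le\sigma_Q$. Apply this along a chain of nested cubes from $Q$ to $Q'$ with constant ratio of sides, and let the length of the chain tend to infinity.

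(b) Either $Q$ is the unit cube and equality holds, or its parent violates the defining inequality and (a) applies.

(c) The descendants $\lceil1/p\rceil$ generations below a cube of $\mathcal P_{2\lambda}$ satisfy the inequality for $\lambda$. This gives the first claim. For the second, let $x$ lie in $Q\in\mathcal P_\lambda$ and in $Q^*\in\mathcal P$. If $Q\subset Q^*$, then $h_Q^p\le h_{Q^*}^p$. Otherwise $Q^*\subset Q$, and $h_Q^p\le\lambda/\sigma_{Q^*}^2$. Integrate over $x$.

(d) The infimum is at most one. By (c) with $\lambda=(n\mathcal V(\mathcal P))^{-1/2}$, it is also at most $\mathcal B(\mathcal P)+2\sqrt{\mathcal V(\mathcal P)/n}$. Conversely, for $\lambda\le\sup\sigma^2$, part (b) gives $\mathcal V(\mathcal P_\lambda)\le C\beta(\lambda)/\lambda$, so $\omega_n\le C\{\beta(\lambda)+1/(n\lambda)\}$. For larger $\lambda$, $\beta(\lambda)=1\ge\omega_n$. ∎

### A.2 Proof of Theorem 1

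For $w$ in the grid of Step 1, put
$$e_Q=w^{-\eta/2}(n|Q|)^{-1/2},\qquad s_Q=(nwh_Q^p)^{-1/2}.$$
The second condition in (3.1) reads $\hat\sigma_Q>s_Q$. Only dyadic cubes with $h_Q^p>2^{-p}w$ can occur in building $\mathcal P(w)$. Since $d<2p$ and $n\ge w^{-2}$, there are at most $Cw^{-2}$ of them, and each has $n|Q|\ge2^{-d}$. Since $d-p\le p(1-2\eta)$ and $\eta\le1/2$, each also satisfies

$$e_Q/s_Q=w^{-\eta/2}\big(w\,h_Q^{p-d}\big)^{1/2}\le Cw^{\eta/2}.\tag{A.1}$$

Let $\mathcal A$ be the event that
$$\|\hat M_R^0-M_R\|\le e_Q\quad\text{and}\quad|\hat g_R^0-g_R|\le e_Q$$
for all grid values $w\le w_0$, all such cubes, and all their patches. The summands of these averages have size and variance at most $C/|Q|$. Bernstein's inequality gives
$$\mathbb P[\mathcal A^c]\le C\sum_{w\le w_0}w^{-2}\exp(-cw^{-\eta/2}).$$
Choose the constant $w_0\le1/4$ so that this is at most $a/2$, and small enough for the steps below.

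**Lemma 2.** *On $\mathcal A$, $\hat\omega\le C\omega_n/w_0$. If also $w=\hat\omega\le w_0$, then $\mathcal V(\mathcal P(w))/n\le Cw^2$, and $e_Q\le Cw^{\eta/2}\sigma_Q$ for every $Q\in\mathcal P(w)$.*

*Proof.* Let $f_R=|R|^{-1}\int_Rf$ and $\Pi_R=|R|^{-1}\int_R\Pi f=\mathbb E\hat\Pi_R$. By Assumption 2 and the choice of $J$,

$$\|\Pi_R-f_R\Pi(x)\|\le f_R\,\sigma_Q/(16\bar f^2)\quad\text{for }x\in R.\tag{A.2}$$

Hence, on $\mathcal A$ and for $w\le w_0$,

$$\sigma_Q/(2\bar f)-e_Q\le\hat\sigma_Q\le2\bar f\sigma_Q+e_Q .\tag{A.3}$$

Cubes of $\mathcal P(w)$ with $h_Q^p\le w$ contribute at most $w$ to $\mathcal B(\mathcal P(w))$. The others have $\hat\sigma_Q\le s_Q$, so $\sigma_Q\le Cs_Q$ by (A.1) and (A.3). Each of them therefore lies in a cube of $\mathcal P_{C/(nw)}$. If $\omega_n<1$, Lemma 1(c) bounds their contribution by $\omega_n+C\omega_n^2/w$.

Thus every grid value in $[C_1\omega_n,w_0]$ is accepted, for a large constant $C_1$. Because $\sigma\le\Gamma^2$, we may take $C_1\omega_n\ge n^{-1/2}$. Then either $\hat\omega\le2C_1\omega_n$ or $2C_1\omega_n>w_0$. The first claim follows in both cases.

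If $w\le w_0$ is accepted, the unit cube was split, because $2w<1$. So every $Q\in\mathcal P(w)$ has a split parent $Q'$, for which $\sigma_{Q'}\ge cs_{Q'}$ by (A.1) and (A.3). Lemma 1(a) gives $\sigma_Q\ge cs_Q$. The bound on $e_Q$ follows from (A.1), and $\mathcal V/n\le Cw\mathcal B\le Cw^2$. ∎

Now condition on a pilot fold in $\mathcal A$ with $w=\hat\omega\le w_0$. Write $\mathbb E_0$ and $\mathbb V_0$ for the conditional mean and variance, and let $\bar\theta=\mathbb E_0\hat\theta$.

**Lemma 3.** *Suppose $|Y|\le\Gamma$ and (2.1) holds for a measurable $\theta_0$ with $|\theta_0|\le1$. Then $\mathbb E_0\sup_Q|\hat\theta|^2\le C$ for each $Q\in\mathcal P(w)$, and for every bounded function $\phi$,*

$$\mathbb V_0\Big[\int\phi'\hat\theta f\Big]\le C\sum_Q\frac{|Q|}{n\sigma_Q^2}\sup_Q|\phi|^2 .\tag{A.4}$$

*If $\theta_0\in\mathcal H$, then also $\sup_Q|\bar\theta-\theta_0|\le C(h_Q^p+w)$. Only the bounds on $\hat M^0_R$ in $\mathcal A$ are used.*

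*Proof.* Fix $Q$ and $R=R(Q)$. By Lemma 2 and (A.3), $\hat\Pi_R$ has full column rank and $\|\hat\Pi_R^+\|\le4\bar f/\sigma_Q$. With (A.2),
$$\|f_R\hat\Pi_R^+\Pi(x)-I\|\le1/2\quad\text{for }x\in R.$$
Consequently, for every vector $u$,
$$u'DM_Ru=\frac1{|R|}\int_R(\Psi_Ru)'\,\hat\Pi_R^+\Pi\,(\Psi_Ru)f\ \ge\ \frac{|u|^2}{2\bar f^2}.$$
Since $\|D(\hat M_R^0-M_R)\|\le Cw^{\eta/2}$, the matrix $D\hat M_R^0$ has a bounded inverse. It follows that $\|G^0\|\le C/\sigma_Q$, and that $\Delta=I-G^0M_R=G^0(\hat M_R^0-M_R)$ has norm at most $Cw^{\eta/2}$. Because $\hat\Pi_R^+\Pi$ is bounded on $R$, every function $r$ satisfies

$$\Big|G^0\,\frac1{|R|}\int_R\psi_R\otimes(\Pi r)\,f\Big|\le C\sup_R|r| .\tag{A.5}$$

In particular, $|G^0g_R|\le C$ by (2.1). Note also that $\Psi_R$ is bounded on all of $Q$.

*Bias.* By independence of the folds, $\mathbb E_0G^K=(I+\Delta+\dots+\Delta^K)G^0$, so $\mathbb E_0[G^K]M_R=I-\Delta^{K+1}$. For $\theta_0\in\mathcal H$, Taylor's theorem gives $\theta_0=\Psi_Ru+r$ on $Q$, with $|u|\le C$ and $|r|\le Ch_Q^p$. Then
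$$g_R=M_Ru+|R|^{-1}\int_R\psi_R\otimes(\Pi r)f .$$
By (A.5), $|\bar\theta-\theta_0|\le C(\|\Delta\|^{K+1}+h_Q^p)$ on $Q$. The choice of $K$ gives $\|\Delta\|^{K+1}\le Cw$.

*Variance.* The vector $G^K\hat g_R$ is a sum of $K+1$ products of the independent factors $I-G^0\hat M_R^j$ and $G^0\hat g_R$. No factor is repeated within a product. Each factor has bounded mean, and variance at most $C/(n|Q|\sigma_Q^2)\le C(e_Q/\sigma_Q)^2\le C$. This proves the moment bound.

Now hold all folds but one fixed. Then $\int\phi'\hat\theta f$ is a constant plus the mean, over the remaining fold, of a function $\chi$ that vanishes off the chosen patches. When $X\in R(Q)$,
$$|\chi|\le C\,U_Q\,\sigma_Q^{-1}\sup_Q|\phi|,$$
where $U_Q$ is a sum of products of norms of the other factors, so that $\mathbb E_0U_Q^2\le C$. The patches are disjoint, so $\mathbb E_0\chi^2/n_0$ is bounded by the right side of (A.4). The Efron–Stein inequality, applied over folds, gives (A.4). ∎

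We can now prove the theorem, taking $H$ scalar without loss of generality. On each cube,
$$|\hat\theta^0-\bar\theta|\le C|G^0(\hat g_R^0-g_R)|+C\|\Delta\|\le Cw^{\eta/2}.$$
By independence of the copies, $\mathbb E_0\hat H(x)$ is the order-$K$ Taylor polynomial of $H$ at $\hat\theta^0(x)$, evaluated at $\bar\theta(x)$. Both points lie in a fixed bounded set. Hence $|\mathbb E_0\hat H-H(\theta_0)|\le C(h_Q^p+w)$ on $Q$. As $w$ is accepted, $|\mathbb E_0\tilde\mu-\mu_0|\le Cw$.

Given the other copies, $\int\hat Hf$ is a constant plus $\int\phi'\hat\theta^jf$, with $\mathbb E_0\sup_Q|\phi|^2\le C$. The Efron–Stein inequality, (A.4), and Lemma 2 give $\mathbb V_0[\int\hat Hf]\le Cw^2$. The averaging fold adds at most $\mathbb E_0\int\hat H^2f/n_0\le C/n\le Cw^2$.

So $\mathbb E_0|\hat\mu-\mu_0|^2\le C\hat\omega^2$ on $\mathcal A$ when $\hat\omega\le w_0$. When $\hat\omega>w_0$, the projection ensures $|\hat\mu-\mu_0|\le C\le C\hat\omega/w_0$. Chebyshev's inequality and Lemma 2 complete the proof. ∎

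### A.3 Proof of Theorem 2

Let $\lambda$ be the largest number of the form $2^j/n$, $j\ge0$, with $n\lambda\beta(\lambda)\le1$. Then $1/(2n\lambda)<\beta(2\lambda)$, so Lemma 1(c) and (d) give $\omega_n\le C\beta(\lambda)$.

For $Q\in\mathcal P_\lambda$, let $v_Q$ be the vector of Assumption 3(ii) at the center of $Q$. By Assumption 2(ii), $|\Pi(x)v_Q|\le C\sigma_Q$ on $Q$. After changing the signs of some $v_Q$, some row $L$ of $H_\theta(0)$ has $Lv_Q\ge0$ for all $Q$ and
$$\sum_Q|Q|h_Q^p\,Lv_Q\ge\nu\beta(\lambda)/d_\mu .$$

Let $\varphi\ge0$ be a nonzero smooth function compactly supported in the open unit cube, and let $\varphi_Q$ be its rescaling to $Q$. Put
$$b=\epsilon\sum_Qh_Q^p\,\varphi_Q\,v_Q .$$
The functions $h_Q^p\varphi_Q$ have disjoint supports and bounded Hölder norms. So $b\in\mathcal H$ for a small constant $\epsilon$.

For $\theta\in\{0,b\}$, let $Y\in\{\pm\Gamma\}$ have conditional mean
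$$\mathbb E[Y\mid T,Z,X]=Z'\Omega(X)^{-1}\Pi(X)\theta(X).$$
This is possible for small $\epsilon$. It gives $\mathbb E[ZY\mid X]=\Pi\theta$, so (2.1) holds. The Kullback–Leibler divergence of the second sample from the first is at most
$$Cn\int|\Pi b|^2\le Cn\epsilon^2\sum_Q|Q|h_Q^{2p}\sigma_Q^2\le C\epsilon^2n\lambda\beta(\lambda)\le C\epsilon^2 .$$
By Taylor's theorem, the two targets differ by at least
$$\int Lb\,f-C\int|b|^2\ge(c\epsilon-C\epsilon^2)\beta(\lambda).$$

Fix $\epsilon$ so that this is at least $c\,\omega_n$ and the total variation distance is at most $1/4$. Part (i) is then Le Cam's two-point bound. For (ii), under the first law the set contains both targets with probability at least $1-\frac14-\frac14-\frac14$. ∎

### A.4 Proof of Theorem 3

Constants in this subsection may depend on $\Pi$. Let $q=m-k+1$, and suppose $\Pi(x_0)$ has rank $k-r$ with $r\ge1$. After constant rotations, write $\Pi$ in blocks so that $\Pi_{11}(x_0)$ is invertible of order $k-r$ and the other blocks vanish at $x_0$. The Schur complement
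$$S=\Pi_{22}-\Pi_{21}\Pi_{11}^{-1}\Pi_{12}$$
has size $(r+q-1)\times r$, and $\sigma\asymp\sigma_{\min}(S)$ near $x_0$.

Transversality says that the derivative of $S$ at $x_0$ is onto. So the entries of $S$ form part of a $C^1$ coordinate system near $x_0$. If $x_0$ is interior, the implicit function theorem shows that a zero of $S$ survives small $C^1$ perturbations.

*Local strength.* Adding $s$ to every singular value of a matrix moves it by $s$ and makes $\sigma_{\min}\ge s$. So every small cube near $x_0$ contains a point with $\sigma\ge ch_Q$. By compactness, $\sigma_Q\ge ch_Q$ for all cubes. As $\Pi$ is Lipschitz, Assumption 2(ii) follows, and

$$\sigma_Q\asymp\sigma(x)+h_Q\quad\text{for all }x\in Q.\tag{A.6}$$

*Volume.* If $\sigma_{\min}(S)\le s$, some column lies within $\sqrt r\,s$ of the span of the others. Conversely, if the last column lies within $s$ of that span, then $\sigma_{\min}(S)\le s$. For almost every choice of $r-1$ columns, the span has codimension $q$. By Fubini's theorem and compactness, $F(s)=|\{\sigma\le s\}|\le Cs^q$. If there is an interior zero, also $F(s)\ge cs^q$ for small $s$.

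*The rate.* For small $\lambda$, put $t=\lambda^{1/(p+2)}$. By Lemma 1(b) and (A.6), the cube of $\mathcal P_\lambda$ containing $x$ has $h_Q^p(\sigma(x)+h_Q)^2\asymp\lambda$. So $h_Q\le Ct$, and $h_Q\ge ct$ when $\sigma(x)\le t$. Hence $h_Q^p\asymp\lambda(\sigma(x)+t)^{-2}$ for all $x$, and

$$\beta(\lambda)\asymp\lambda\int\frac{dx}{(\sigma(x)+t)^2}=2\lambda\int_0^\infty\frac{F(s)}{(s+t)^3}\,ds .$$

This is of order $\lambda$ if $q\ge3$ or $\sigma$ has no zero. With an interior zero, it is of order $\lambda\log(1/\lambda)$ if $q=2$ and $\lambda^{(p+1)/(p+2)}$ if $q=1$. Lemma 1(d) gives the three rates. ∎

For the second example in Section 5.3, $\sigma_Q\asymp(|x-x_0|+h_Q)^2$. The same argument with $t=\lambda^{1/(p+4)}$ gives
$$\beta(\lambda)\asymp\lambda\int(|x-x_0|+t)^{-4}dx\asymp\lambda^{(p+2)/(p+4)},$$
and so $\omega_n\asymp n^{-(p+2)/(2p+6)}$.

## B Proof of Theorem 4

(i) With $V=Y-T'\theta_0(X)$,
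$$\tilde\mu-\mu_0=\mathbb E_n[\alpha(X)'ZV]+\mathcal E(\theta_0)+(\mathbb E_n-\mathbb E)[L\theta_0(X)].$$
The middle term is at most $\hat I$ in absolute value. The weights $\alpha$ depend only on other folds. Given those folds and the $X_i$, the summands of the first term are independent, have mean zero by (2.1), and are bounded by $2\Gamma^2|\alpha(X_i)|$. Also $|L\theta_0|\le|L|$. Apply Hoeffding's inequality at level $a/2$ to the first and last terms.

(ii) Choose $w_0$ so that $\mathbb P[\mathcal A^c]\le a'/2$, and work on $\mathcal A$. If $\hat\omega>w_0$, the length is at most $2|L|\hat\omega/w_0$. So suppose $w=\hat\omega\le w_0$.

Since $n|Q|\ge2^{-d}$, we have $\mathbb E_0|\hat\ell_Q|^2\le C|Q|^2$. The proof of Lemma 3 gives $\mathbb E_0\|G^K\|^2\le C/\sigma_Q^2$. These two quantities are independent, so
$$\mathbb E_0\mathbb E_n|\alpha|^2/n_0\le C\,\mathcal V(\mathcal P(w))/n\le Cw^2 .$$

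It remains to bound $\hat I$. For $|b|\le1$, the artificial outcome $T'b(X)$ is bounded by $\Gamma$ and satisfies (2.1) with parameter $b$. The weights do not involve $Y$, so $\mathbb E_n[\alpha'ZT'b]$ is $\tilde\mu$ computed from this outcome. Lemmas 2 and 3 therefore give

$$\sup_{b\in\mathcal H}|\mathbb E_0\mathcal E(b)|\le Cw,\qquad \mathbb V_0[\mathcal E(b)]\le Cw^2\ \text{ for every measurable } b \text{ with } |b|\le1 .$$

Fix $p'\in(d/2,p)$. Each $b\in\mathcal H$ extends to a periodic function on a larger cube with bounded Hölder norm, and hence with bounded Sobolev norm of order $p'$. Thus $b=\sum_jb_j\xi_j$ uniformly, where each $\xi_j$ is a sine or cosine of frequency $\rho_j$ times a coordinate vector, and $\sum_j(1+|\rho_j|)^{2p'}b_j^2\le C$. By linearity and the Cauchy–Schwarz inequality,

$$\mathbb E_0\sup_{b\in\mathcal H}|\mathcal E(b)-\mathbb E_0\mathcal E(b)|^2\le C\sum_j(1+|\rho_j|)^{-2p'}\,\mathbb V_0[\mathcal E(\xi_j)]\le Cw^2,$$

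because $2p'>d$. So $\mathbb E_0\hat I^2\le Cw^2$. Since also $n_0^{-1/2}\le Cw$, Markov's inequality and Lemma 2 give the length bound.

(iii) Coverage follows from (i) and a union bound. The intersection is contained in the interval for the least $J\ge1$ with $2^J\ge16\bar f^2\kappa$, to which (ii) applies. ∎
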